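# A Short Proof of a Corrected Mistake Bound for Online Adaptive Asymmetric Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OA3 algorithm of Zhang et al. learns from an imbalanced data stream under a label budget. Its main guarantee bounds the expected number of mistakes by the hinge loss of any comparator plus a trace term. That theorem cannot be proved at full strength, because it is false: it fails on a stream of one sample. In this paper, we give a short proof of a corrected theorem for the unchanged algorithm, valid for all streams, comparators and parameters. The correction multiplies the trace term by $\beta+\eta\gamma\rho_{min}/4$, where $\beta\le1+\sqrt2$ depends only on the query biases. This factor is below one for the biases that Zhang et al. recommend, provided $\eta\gamma\le1.44$, and in that case the original bound follows. The proof needs one telescoping identity and one conditional expectation. We also show that neither summand of the factor can be removed.

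**Index Terms.** Online active learning, selective sampling, class imbalance, mistake bounds.

## 1 Introduction

In tasks such as fraud detection, samples arrive one at a time, labels are expensive, and the important class is rare. An online active learner must therefore decide which labels to buy and how much weight to give each class. A mistake bound shows how much accuracy these decisions can cost on an arbitrary stream.

The OA3 algorithm [1] combines a cost-sensitive second-order update with a query rule that treats positive and negative predictions differently. Its central guarantee is Theorem 1 of [1], from which the within-budget bounds on two cost-sensitive metrics are derived. The argument given there follows a quadratic potential in a changing norm, rescales the comparator, cancels a variance term against the query confidence, and then treats the two classes separately.

However, the theorem is false as stated, so no proof of the full statement exists. In this paper, we prove a corrected version by a simpler argument. On rounds with an update, the update vectors telescope directly. A mistake whose label is skipped is charged, in expectation, to the increase of the trace that a query would have caused. We use no potential function, rescaling, variance computation or split by class.

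Moreover, we show that the correction is close to the best possible. In the usual case $\rho\ge1$, and for $\eta\gamma\le2$, the smallest valid factor on the trace term lies between $\beta$ and $\beta+\eta\gamma/4$. For large $\eta\gamma$, linear growth is unavoidable in general.

Section 2 fixes the setting, and Section 3 states the bounds. Section 4 evaluates their tightness, and Section 5 concludes. Appendix A contains all proofs, and Appendix B discusses related work.

## 2 Setup and Algorithm

We first describe the learning problem and then recall OA3 from [1].

### 2.1 Problem Formulation

Fix a stream $(x_1,y_1),\dots,(x_T,y_T)$ in $\mathbb R^d\times\{-1,+1\}$, an integer budget $B\ge1$, and a class weight $\rho>0$. Put $\rho_t=\rho$ if $y_t=+1$ and $\rho_t=1$ otherwise. Write $\rho_{min}=\min\{1,\rho\}$ and $\rho_{max}=\max\{1,\rho\}$. The loss of a vector $\mu$ at round $t$ is
$$\ell_t(\mu)=\rho_t\max\{0,\,1-y_t\mu^\top x_t\}.$$

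Let $T_p$ and $T_n$ be the numbers of positive and negative samples. Let $M_p$ and $M_n$ count the mistakes on each class while the budget lasts. The two cost-sensitive metrics are
$$sum=1-\alpha_p\frac{M_p}{T_p}-\alpha_n\frac{M_n}{T_n},\qquad cost=c_pM_p+c_nM_n,$$
with positive weights satisfying $\alpha_p+\alpha_n=c_p+c_n=1$.

### 2.2 Algorithm Scheme

OA3 has a learning rate $\eta>0$, a regularization parameter $\gamma>0$, and query biases $\delta_+,\delta_->0$. It starts from $\mu_1=0$ and $\Sigma_1=I$.

**Prediction.** Let $p_t=\mu_t^\top x_t$. If $p_t\ge0$, set $\hat y_t=+1$ and $\delta_t=\delta_+$. Otherwise set $\hat y_t=-1$ and $\delta_t=\delta_-$.

**Query.** With $v_t=x_t^\top\Sigma_tx_t$, let
$$q_t=\max\Big\{0,\ |p_t|-\frac{\eta\rho_{max}}2\cdot\frac{\gamma v_t}{\gamma+v_t}\Big\}.\tag{1}$$
Draw $Z_t\in\{0,1\}$, equal to $1$ with probability $\delta_t/(\delta_t+q_t)$. The label is queried when $Z_t=1$.

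**Update.** With $U_t=Z_t\,\mathbb I_{(y_tp_t<1)}$, set
$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\frac{U_t}\gamma x_tx_t^\top,\qquad \mu_{t+1}=\mu_t+\eta U_t\rho_ty_t\Sigma_{t+1}x_t.\tag{2}$$

Let $T_B$ be the round of the $B$-th query, or $T$ if there is no such round. After round $T_B$ the model is frozen.

## 3 Theoretical Analysis

We now bound the mistakes and the two metrics within the budget. Sums without limits run over $1\le t\le T_B$. For a comparator $\mu\in\mathbb R^d$, we use the notation of [1]:
$$M_t=\mathbb I_{(\hat y_t\ne y_t)},\qquad M(\mu)=\max_{t}\|\mu_t-\mu\|^2,\qquad D(\mu)=\max_{\delta\in\{\delta_+,\delta_-\}}\frac{M(\mu)+(1-\delta)^2\|\mu\|^2}{\delta}.$$
The maximum over $t$ includes the final weight $\mu_{T_B+1}$. We also put
$$R=\sqrt{M(\mu)},\qquad V=\mathrm{Tr}(\Sigma_{T_B+1}^{-1})=d+\frac1\gamma\sum U_t\|x_t\|^2.\tag{3}$$

The bounds under study have the form
$$\mathbb E\Big[\sum M_t\Big]\le\frac1{\rho_{min}}\,\mathbb E\Big[\sum\ell_t(\mu)+\frac K\eta D(\mu)V\Big].\tag{4}$$
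Theorem 1 of [1] asserts (4) with $K=1$ for all parameters. The expectation on the right is omitted there. We include it because $T_B$, $D(\mu)$ and $V$ are random.

Our factor involves the constant
$$\beta=\sup_{s\ge1}\ \min_{\delta\in\{\delta_+,\delta_-\}}\frac{2s\delta}{s^2+(1-\delta)^2}.$$
Since $\mu_1=0$, we have $R\ge\|\mu\|$. Taking $s=R/\|\mu\|$ gives
$$2\|\mu\|R\le\beta D(\mu),\tag{5}$$
which also holds trivially for $\mu=0$.

The analysis needs one lemma.

**Lemma 1.** *On every run of OA3, and for every $\mu\in\mathbb R^d$,*
$$\eta\,\Big\|\sum U_t\rho_ty_tx_t\Big\|\le2RV.$$

It leads to the main result.

**Theorem 1.** *For every stream, budget, choice of parameters and comparator $\mu\in\mathbb R^d$, OA3 satisfies (4) with*
$$K=\beta+\frac{\eta\gamma\rho_{min}}4.$$

**Remark.** The proof uses (1) only through $0\le q_t\le|p_t|$. It therefore also covers the plain margin rule $q_t=|p_t|$.

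The next statement makes the factor explicit.

**Corollary 1.** *OA3 satisfies (4):*

1. *with $K=1+\sqrt2+\eta\gamma/4$, for all parameters;*
2. *with $K=1$ whenever $\beta+\eta\gamma\rho_{min}/4\le1$, and in particular whenever $\delta_+\ge100$, $\delta_-\le10$ and $\eta\gamma\le1.44$;*
3. *with $K=\beta+2(1+\gamma)$, for every $\eta$, if all samples have unit norm.*

**Remark.** Part 2 is the original bound. Its range of biases contains the best-performing range reported in [1, Section 5.4.1]. The default experimental setting of [1] uses unit-norm samples and $\gamma=1$. There, part 3 gives $K\le5+\sqrt2$ for all learning rates and biases.

The two metrics inherit the mistake bound. In the following theorems, $K$ is any factor supplied by Theorem 1 or Corollary 1.

**Theorem 2.** *If $T_p,T_n>0$ and $\rho=\frac{\alpha_pT_n}{\alpha_nT_p}$, then for every $\mu\in\mathbb R^d$,*
$$\mathbb E[sum]\ge1-\frac{\alpha_n\rho_{max}}{T_n\rho_{min}}\,\mathbb E\Big[\sum\ell_t(\mu)+\frac K\eta D(\mu)V\Big].$$

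**Theorem 3.** *If $\rho=c_p/c_n$, then for every $\mu\in\mathbb R^d$,*
$$\mathbb E[cost]\le\frac{c_n\rho_{max}}{\rho_{min}}\,\mathbb E\Big[\sum\ell_t(\mu)+\frac K\eta D(\mu)V\Big].$$

## 4 Evaluation of Tightness

In this section, we show that a correction is required and examine its two summands. Call $K$ *valid* for given $(\eta,\gamma,\rho,\delta_+,\delta_-)$ if (4) holds for all streams, budgets and comparators. All our examples are one-dimensional streams fixed in advance.

### 4.1 Evaluation of the Original Bound

**Proposition 1.** *Theorem 1 of [1] is false. For $\eta=4$ and $\gamma=\rho=\delta_+=\delta_-=1$, there are a one-sample stream and a comparator for which OA3 surely makes one mistake, while the claimed bound equals $1/2$.*

The example exposes a specific gap. Lemma 1 of [1] is derived for the query parameter before its truncation at zero, but the proof of the theorem needs it after truncation. In the example, truncation changes $\delta_1+q_1$ from $0$ to $1$.

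Two further steps of that proof are unjustified. Its one-step inequality is derived on queried mistakes, although the weight also moves on correct predictions with margin below one. Its lemma is then applied to each class separately, although the potential telescopes only over both classes together.

### 4.2 Evaluation of Query Biases

**Proposition 2.** *Let $\rho\ge1$ and $\eta\gamma\le2$. For all $\delta_+,\delta_->0$, every valid factor satisfies $K\ge\beta$.*

Thus, for $\rho\ge1$, the factor in Theorem 1 is asymptotically exact as $\eta\gamma\to0$, for every pair of biases. For small $\eta\gamma$, the original bound is true if $\beta<1$ and false if $\beta>1$. The value $\beta=1+\sqrt2$ occurs at $\delta_+=\delta_-=\sqrt2$, with $s=1$.

### 4.3 Evaluation of Learning Rate and Regularization

**Proposition 3.** *Let $\rho=\eta=1$, $\delta_+=\delta_-=1/80$ and $\gamma=104n$, where $n$ is a positive even integer. Every valid factor satisfies $K\ge\eta\gamma/(2\cdot10^6)$.*

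Hence no absolute constant repairs the original theorem, and the linear order in $\eta\gamma$ cannot be improved in general. We do not claim that the coefficient $1/4$ is optimal.

## 5 Conclusion

The published mistake bound for OA3 does not hold for all parameters. We have shown by a short argument that it holds once the trace term is multiplied by $\beta+\eta\gamma\rho_{min}/4$, and that both summands are needed. The original mistake and metric bounds follow whenever this factor is at most one. We have not determined the exact best factor for fixed $\eta\gamma$, and we have not treated the separate over-budget statements of [1].

## Appendix A: Proofs of Theorems

### A.1 Proof of Lemma 1

By (2),
$$\eta U_t\rho_ty_tx_t=\Sigma_{t+1}^{-1}(\mu_{t+1}-\mu_t)=\Big(I+\frac1\gamma\sum_{j\le t}U_jx_jx_j^\top\Big)(\mu_{t+1}-\mu_t).$$
Summing over $t$ and exchanging the sums gives
$$\eta\sum U_t\rho_ty_tx_t=(\mu_{T_B+1}-\mu_1)+\frac1\gamma\sum_{j\le T_B}U_jx_jx_j^\top(\mu_{T_B+1}-\mu_j).$$
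Any two iterates are within distance $2R$ of each other. By (3), the right side has norm at most $2RV$. ∎

### A.2 Proof of Theorem 1

Let $m_t=y_t\mu^\top x_t$, and let $a_t$ be $m_t$ clipped to $[0,1]$. Every round $t\le T_B$ satisfies
$$\rho_{min}M_t\le\ell_t(\mu)+U_t\rho_tm_t+\rho_{min}(1-Z_t)M_ta_t.\tag{6}$$
If $U_t=1$, this follows from $\ell_t(\mu)+\rho_tm_t\ge\rho_t$. If $U_t=0$ and $M_t=1$, then $Z_t=0$, and it follows from $\ell_t(\mu)\ge\rho_{min}(1-a_t)$. Otherwise it reads $0\le\ell_t(\mu)$.

*Updates.* By the Cauchy–Schwarz inequality, Lemma 1 and (5),
$$\sum U_t\rho_tm_t\le\frac{2\|\mu\|RV}{\eta}\le\frac\beta\eta D(\mu)V.\tag{7}$$

*Skipped mistakes.* If $M_ta_t>0$, then $m_t>0$ and $y_tp_t\le0$, so
$$a_t+q_t\le m_t+|p_t|=y_t(\mu-\mu_t)^\top x_t\le R\|x_t\|,\qquad\text{hence}\qquad a_tq_t\le\tfrac14R^2\|x_t\|^2.\tag{8}$$

The event $\{t\le T_B\}$ and the values $M_t,a_t,q_t,\delta_t$ are determined by $Z_1,\dots,Z_{t-1}$. Given these draws, a skip is $q_t/\delta_t$ times as likely as a query. Therefore
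$$\mathbb E\sum(1-Z_t)M_ta_t=\mathbb E\sum Z_tM_t\frac{a_tq_t}{\delta_t}\le\frac14\,\mathbb E\Big[D(\mu)\sum U_t\|x_t\|^2\Big]\le\frac\gamma4\,\mathbb E[D(\mu)V].\tag{9}$$
Both inequalities hold on every run. The first uses (8), $Z_tM_t\le U_t$ and $R^2/\delta_t\le D(\mu)$. The second uses (3).

Sum (6), take expectations, and insert (7) and (9). ∎

### A.3 Proof of Corollary 1

*Part 1.* For $s\ge1$, the AM–GM inequality and $\sqrt{s^2+1}\ge(s+1)/\sqrt2$ give
$$\frac{s^2+(1-\delta)^2}{\delta}=\frac{s^2+1}\delta+\delta-2\ge2\sqrt{s^2+1}-2\ge2(\sqrt2-1)s.$$
Hence $\beta\le1+\sqrt2$. Also $\rho_{min}\le1$.

*Part 2.* The first claim is immediate from Theorem 1. For $\delta_+>1$, the minimum defining $\beta$ is at most both $2\delta_-/s$ and $2s\delta_+/(\delta_+-1)^2$. It is therefore at most their geometric mean, so
$$\beta\le\frac{2\sqrt{\delta_+\delta_-}}{\delta_+-1}.$$
This expression decreases in $\delta_+$ and increases in $\delta_-$. In the stated range it is at most $2\sqrt{1000}/99<0.64$, while $\eta\gamma\rho_{min}/4\le0.36$.

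*Part 3.* Since $p_1=q_1=0$, the first round is always an update. Thus
$$2R\ge\|\mu_2-\mu_1\|=\frac{\eta\gamma\rho_1}{1+\gamma}.$$
If $M_ta_t>0$, then $a_t\le1$ and the first half of (8) give
$$a_tq_t\le R\le\frac{2(1+\gamma)}{\eta\gamma\rho_{min}}R^2.$$
Use this coefficient in place of $1/4$ in (9). ∎

### A.4 Proofs of Theorems 2 and 3

For the respective choices of $\rho$,
$$1-sum=\frac{\alpha_n}{T_n}(\rho M_p+M_n),\qquad cost=c_n(\rho M_p+M_n).$$
Since $\rho M_p+M_n\le\rho_{max}\sum M_t$, both theorems follow from (4). ∎

### A.5 Proof of Proposition 1

Take $T=B=1$, $(x_1,y_1)=(1,-1)$ and $\mu=-1$. Then $p_1=q_1=0$, so OA3 predicts $+1$, errs, and surely queries. By (2), $\Sigma_2^{-1}=2$ and $\mu_2=-2$. Hence $\ell_1(\mu)=0$, $M(\mu)=D(\mu)=1$ and $V=2$. With $K=1$, inequality (4) reads $1\le2/4$. ∎

**Remark.** The failure does not depend on our conventions. If a zero margin is read as $-1$, reverse the signs of $y_1$ and $\mu$. If $\mu_{T_B+1}$ is left out of $M(\mu)$, no factor is valid at all: for small $\epsilon>0$, the comparator $\mu=-\epsilon$ makes the right side $1-\epsilon+K\epsilon^2/2<1$.

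### A.6 Proof of Proposition 2

In dimension one, the quantity subtracted from $|p_t|$ in (1) equals
$$\frac{\eta\rho_{max}}2\cdot\frac{x_t^2}{\Sigma_t^{-1}+x_t^2/\gamma}.\tag{10}$$

Fix $s\ge1$. For large $b$, put $\epsilon=(1-1/s)\gamma/(2b)$, and take the stream $(\epsilon,-1),(-b,-1)$ with $B=2$. The first round is surely a queried mistake, and $\mu_2=-\eta\epsilon/(1+\epsilon^2/\gamma)\le0$. Define
$$A=1+\frac{\epsilon^2+b^2}\gamma,\qquad h=\frac{\eta b}{2A},\qquad \mu=\mu_2+h.$$
As $b\to\infty$, we have $bh\to\eta\gamma/2$ and $b\mu\to\eta\gamma/(2s)$. So $h/\mu\to s$, and $0<\mu\le h$ for large $b$.

In the second round, $p_2=b(h-\mu)\in[0,bh)$, while (10) equals $\rho_{max}bh$. This round is therefore also surely a queried mistake, and $\mu_3=\mu_2+2h=\mu+h$. It follows that $R=h$ and $V/\eta=A/\eta=b/(2R)$.

Since $b\mu\le bh<\eta\gamma/2\le1$, the comparator's total loss is $2-\mu(b-\epsilon)$. There are two mistakes and $\rho_{min}=1$, so (4) forces
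$$K\ge\Big(1-\frac\epsilon b\Big)\frac{2\mu R}{D(\mu)}\ \xrightarrow[b\to\infty]{}\ \min_{\delta\in\{\delta_+,\delta_-\}}\frac{2s\delta}{s^2+(1-\delta)^2}.$$
Take the supremum over $s$. ∎

### A.7 Proof of Proposition 3

The stream has $n$ blocks. Each block is one sample $(8,-1)$ followed by $40$ copies of $(1,+1)$. Take $B=T=41n$, so that $T_B=T$. The comparator $\mu=1$ has total loss $9n$.

*The trace term is bounded.* Since $\sum x_t^2=\gamma$, we always have $1\le\Sigma_t^{-1}+x_t^2/\gamma\le2$, and $V\le2$. An update on a positive sample requires $\mu_t<1$ and raises the weight by at most $1$. An update on a negative sample requires $\mu_t>-1/8$ and lowers the weight by between $4$ and $8$. So $-9<\mu_t<2$ throughout, and on every run
$$D(\mu)V\le80\cdot101\cdot2=16160.$$

*Mistakes are frequent.* Suppose a block starts with a nonnegative weight. Its first sample has $|p_t|<16$, while (10) is at least $16$. That label is surely queried, and the weight falls below $-2$. Until the next query, each positive sample has $q_t>1$ and is queried with probability less than $1/80$. By a union bound, with conditional probability at least $1/2$ none of the $40$ is queried.

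Let $f_k$ be the probability that block $k$ ends with a negative weight, and put $f_0=0$. We have shown $f_k\ge(1-f_{k-1})/2$. Hence $f_{k-1}+f_k\ge1/2$, and $f_1+\dots+f_n\ge n/4$.

Positive samples never lower the weight. So if a block ends with a negative weight, all $40$ of its positive samples were misclassified. The expected number of mistakes is therefore at least $10n$.

Now (4) gives $10n\le9n+16160K$. Thus $K\ge\eta\gamma/(104\cdot16160)\ge\eta\gamma/(2\cdot10^6)$. ∎

## Appendix B: Related Work

Bounding mistakes by the hinge loss plus the norm of the summed updates is the classical Perceptron argument. It goes back to Novikoff [3] in the separable case, and Mohri and Rostamizadeh [4] give a short treatment of the general case. The first case of (6) and the use of Lemma 1 in (7) follow this pattern. Obtaining a trace by summation by parts is familiar from AdaGrad [5], where it is applied to squared distances. A regret bound with the same trace term is given in [6] for the fully supervised form of update (2). Lemma 1 applies this device to the increments themselves.

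Randomized margin-based queries are due to Cesa-Bianchi, Gentile and Zaniboni [7]. The equality in (9) is a form of their conditional expectation step. Zhao and Hoi [8] combined such queries with cost-sensitive updates. Zhang, Yang and Srinivasan [9] introduced separate biases for the two predictions, and Hao et al. [10] used second-order information in both the update and the query.

The closest work is [1], with its conference version [2]. The algorithm, the quantities $M(\mu)$ and $D(\mu)$, the form of (4), and the identities in A.4 are taken from [1]. None of its lemmas or theorems is used here, and we know of no other proof or earlier correction of its Theorem 1. The analyses in [1] and [7] pay for skipped mistakes through the decrease of a potential. We pay for them through the growth of the trace, by (8), which is why updates on correct predictions and unequal biases need no separate treatment.
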